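# Analog In-memory Training with Coarse and Noisy Pulses: The Optimal Rate and the Number of Arrays

Claude

*Autonomous unpublished manuscript*

## Abstract

Analog in-memory computing (AIMC) stores weights as conductances and trains them with electrical pulses. The pulses are asymmetric, noisy and of fixed size, and the reads are noisy too. Existing guarantees either neglect the pulse size or leave an error floor that shrinks only when arrays are added. This paper determines the best error that any algorithm can reach in a pulse-level model of such hardware. With $m\ge2$ arrays, $K$ stochastic gradients and a constant number of operations per weight per gradient, the minimax squared error per weight on well-conditioned strongly convex problems is

$$\Theta\Big(\frac1K\Big(1+\frac{\log\log K}{m}\Big)\Big).$$

Thus two arrays remove the floor, and $\Theta(\log\log K)$ arrays are necessary and sufficient for the digital rate. The lower bound holds even with known response functions and free, noiseless reads. The matching algorithm needs no knowledge of the response functions, no symmetric point and no digital buffer, and it also converges on nonconvex objectives. We further determine how much a digital buffer helps, and reduce the cost for an $M\times M$ layer to $O(M)$ operations per sample.

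## 1 Introduction

AIMC accelerators perform matrix-vector multiplications (MVMs) inside the resistive arrays that hold the weights, which avoids most of the data movement of digital hardware. Training on these arrays is harder than inference, because a conductance cannot be set to a requested value. It can only be pushed by pulses [7].

**Pulse update.** We use the element-level model of Wu, Xiao, Gokmen, Fagbohungbe and Chen [1, Appendix C], with Gaussian noise and dynamic range $[-1,1]$. A pulse and a read act on an element in state $w$ by

$$\text{pulse:}\quad w\leftarrow \operatorname{clip}_{[-1,1]}\big(w\pm\delta\,(q_\pm(w)+\sigma_c\zeta)\big),\qquad\quad \text{read:}\quad \text{return } w+\sigma_r\zeta. \tag{1}$$

Each $\zeta$ is a fresh standard Gaussian. Here $\delta=\Delta w_{\min}\in(0,1]$ is the response granularity, $q_\pm$ are the response functions, $\sigma_c>0$ is the cycle variation, and $\sigma_r\ge0$ is the read noise.

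**Training problem.** We seek weights in the middle half of the dynamic range:

$$\min_{W\in\mathcal W} f(W):=\mathbb E_\xi[f(W;\xi)],\qquad \mathcal W:=[-\tfrac12,\tfrac12]^D. \tag{2}$$

**Challenges of the pulse level.** In [1], exact convergence of `Residual Learning` is proved for strongly convex objectives and a calibrated symmetric point, that is, a known state with $q_+=q_-$. The analysis replaces (1) by its limit for $\delta\to0$. Granularity and read noise are treated by a heuristic digital buffer, and a convergence theory with more imperfections is left to future work. The difficulty is that $\delta$ is fixed by the device, while accurate training eventually needs much smaller updates.

### 1.1 Main results

An error floor for one algorithm does not show that the hardware is at fault. We therefore ask:

> **Q1)** *What error is unavoidable for every algorithm that runs on the elements (1)?*
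>
> **Q2)** *Can this error be attained without knowing the response functions?*

Suppose an algorithm has $m\ge2$ arrays, $b$ digital bits per weight, and $R$ operations per weight per gradient, where $R$ exceeds a hardware constant. We show that its best possible squared error on well-conditioned strongly convex problems is

$$\Theta\Big(\frac DK\Big(1+\frac{\ell(R)}m\Big)\Big),\qquad \ell(x):=\ln\Big(1+\frac{\ln K}{b+\ln x}\Big). \tag{3}$$

The digital rate on the same problems is $\Theta(D/K)$.

**Our contributions.**

- **C1)** We prove the lower bound in (3) for all algorithms (Theorem 1). In particular, no scheme with fixed $m$, $b$ and $R$ attains the digital rate.
- **C2)** We build an exactly unbiased counter from $O(\log\log K)$ biased elements, at constant amortized cost per unit of input (Lemma 2).
- **C3)** We propose `Carry SGD`, which attains (3) (Theorem 2). With two arrays, it also has rate $O(\sqrt{\log\log K/K})$ on nonconvex objectives (Theorem 3).
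- **C4)** For $M\times M$ layers with outer-product gradients, we reduce the work per sample and the digital storage to $O(M)$ (Theorem 4).

### 1.2 Prior art

**Theory of AIMC training.** `Tiki-Taka` [8] and `Residual Learning` were analyzed in the continuous limit in [1–3]. The sharpest of these results is a rate $\tilde O(1/K)$ with a known symmetric point [3]. RIDER [4] tracks an unknown symmetric point in a digital buffer, for strongly convex objectives.

The closest work is by Li et al. [5]. They show that `Analog SGD` has a floor of order $\delta$, and they reduce the floor exponentially in the number of arrays for strongly convex objectives. Error $1/K$ then takes $O(\log K)$ arrays. In model (1) we need $O(\log\log K)$ arrays, or two at a loss of $\log\log K$ in the rate. The lower bounds in [3, 5] concern particular algorithms. Mixed-precision training [6, 10] instead accumulates gradients digitally, which corresponds to large $b$ in (3).

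**Ideas used from other areas.** Write-and-verify is standard, and the theory of rewritable channels [11] shows that the capacity of a cell grows logarithmically with the number of write attempts. Carries between analog devices appear in [12]. Our staged verification is in the spirit of adaptive searches for a biased coin [13].

Lemma 4 is a Gaussian counterpart of the information bound of Braverman, Garg and Woodruff for the coin problem [14]; see also [15] on streaming mean estimation with limited memory. Bounds on bits do not apply directly here, since a conductance is a real number. We bridge this gap by rejection sampling with shared randomness [16], and by grouping cells by age as in the chronogram method [17].

## 2 Analog Training at the Pulse Level

This section specifies the elements, the algorithms and the objectives.

**Definition 1 (Response function class).** Each element has its own measurable functions $q_\pm:[-1,1]\to[0,q_{\max}]$. For some $q_{\min}>0$, they satisfy $q_+\ge q_{\min}$ on $[-1,\frac12]$ and $q_-\ge q_{\min}$ on $[-\frac12,1]$.

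This contains the class in [1], as well as responses that vanish at the ends of the range. We assume no continuity and no symmetric point.

**Definition 2 (Algorithm class).** An *$(m,b,R)$-algorithm* has $mD$ elements and $bD$ bits of digital memory, whose initial contents do not depend on $f$. It runs for $K$ rounds.

- In round $k$ it receives $\nabla f(\bar W_k;\xi_k)$, with $\xi_k$ a fresh sample. It may then compute, toss coins, read and pulse in any adaptive way.
- Only the element states and the digital memory survive a round. The round number, and a random schedule drawn before training, are always available.
- Each query $\bar W_k$ and the output $\hat W$ may be any function of this information, such as a weighted sum of the arrays.
- The expected total number of operations (reads and pulses) is at most $RDK$.

With bounded pulse trains, this class contains `Analog SGD`, `Tiki-Taka`, `Residual Learning`, and their multi-array and finite-buffer variants.

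**Assumption 1 (Objective).** $f$ is $L$-smooth on $\mathbb R^D$.

**Assumption 2 (Stochastic gradient).** For $W\in[-1,1]^D$, we have $\mathbb E\nabla f(W;\xi)=\nabla f(W)$ and $\mathbb E\|\nabla f(W;\xi)\|^2\le\sigma^2$.

**Assumption 3 (Strong convexity).** $f$ is $\mu$-strongly convex. We write $\kappa=L/\mu$, and $W^*$ for the solution of (2).

Since the range is compact, bounded variance implies a bounded second moment. Below, $C$ is a universal constant, and $C_{\rm hw}\ge2$ depends only on $\delta,\sigma_c,\sigma_r,q_{\min},q_{\max}$. Both may change from line to line. The projection onto $\mathcal W$, or onto $[-\frac12,\frac12]$, is denoted by $\Pi$.

## 3 An Unavoidable Penalty for Every Analog Algorithm

This section answers Q1. The hard instances are the quadratics

$$f_\theta(W;\xi)=\tfrac12\|W-\xi\|^2,\qquad \xi\sim\mathcal N(\theta,I_D),\qquad \theta\in\mathcal W. \tag{4}$$

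They satisfy Assumptions 1–3 with $L=\mu=1$, $\sigma^2=4D$ and $W^*=\theta$. Digital averaging has error $D/K$. Set $\Lambda:=3+3/(\sigma_c\delta)$.

**Theorem 1 (Lower bound).** Let $m,R\ge1$ and $b\ge0$. Every $(m,b,R)$-algorithm satisfies

$$\sup_{\theta\in\mathcal W}\mathbb E\|\hat W-\theta\|^2\ \ge\ \frac{D}{1100\,K}\Big(1+\frac{\ell(\Lambda R)}{m}\Big).$$

This remains true if the response functions are known and reads are noiseless and free.

The proof is in Appendix A, and it compares two facts.

First, fix all the hardware noise in advance. The state of an element is then determined by the time of its last pulse and a small index. An element last pulsed $a$ rounds ago therefore holds only $O(\log a)$ bits.

Second, an efficient learner must typically hold $\Omega(\log n)$ bits per weight that were written during the last $n$ rounds, for every $n\le K$.

An element of age $a$ helps substantially with this requirement only when $\log n$ is comparable to $\log a$. There are about $\log\log K$ such ranges of $n$, and each needs its own elements.

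> A noisy element stores little more than the **time stamp** of its last pulse. It cannot be both precise and frequently updated.

The penalty is bounded when $\delta\le K^{-c}$, which is why the continuous limit does not show it. The same method shows that many pulses are necessary.

**Proposition 1 (Pulse count).** For any $R>0$ and $Q=\Lambda R$, the supremum in Theorem 1 is at least

$$\frac{D}{40+2K\big(b+Q\ln(e+em/Q)\big)}.$$

Without a digital buffer, the error is thus limited by the number $RK$ of pulses per weight, up to a logarithm.

## 4 Attaining the Optimal Rate by Carry SGD

This section answers Q2. We first obtain precise writes, then unbiased accumulation, and finally the training algorithm.

**Precise writes from coarse pulses.** Cycle variation gives each pulse a chance of landing very close to the target, so we can retry until it does. Precision $\eta$ takes about $\eta^{-1}$ attempts, and fully verifying one attempt takes about $\eta^{-2}$ reads. Rejecting bad attempts early keeps the total at $O(\eta^{-2})$.

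**Lemma 1 (Write and verify).** For $\eta\in(0,1]$ and $x\in[-\frac12,\frac12]$, there are routines $\mathrm{Measure}(\eta)$, which estimates the state without changing it, and $\mathrm{Program}(x,\eta)$, which moves the state close to $x$. From any initial state, each uses at most $C_{\rm hw}\eta^{-2}$ operations in expectation. The error $\varepsilon$ of each satisfies

$$\mathbb P(|\varepsilon|\ge t\eta)\le2e^{-t^2}\quad\text{for all } t\ge0,\qquad\text{and hence}\qquad \mathbb E\varepsilon^2\le2\eta^2.$$

**An unbiased counter.** Precise writes are too expensive to use for every gradient, so gradients must be accumulated. We use a positional counter. Its high digits change rarely, so they can afford precise writes and large bases.

Fix an effort parameter $r\ge1$ and a number $B\le K$ of inputs. Define place values $u_j$, bases $\beta_j$ and precisions $\eta_j$ by

$$u_1=2^{\max\{\lfloor b\rfloor-1,\,0\}},\quad \beta_j=\lceil2(ru_j)^{1/8}\rceil,\quad u_{j+1}=\beta_ju_j,\quad \eta_j^{-2}=64\beta_j^2\ln(4u_{j+1}^3). \tag{5}$$

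Let $J=J(B)\ge0$ be the least integer with $u_{J+1}\ge rB^2$. Each digit $j\in\{1,\dots,J\}$ occupies one element.

Write $\mathrm{Round}$ for unbiased random rounding to an adjacent integer. Write $\mathrm{rem}(z,\beta)$ for the remainder of $z$ under division truncated toward zero. Digit $j$ has three routines.

- $\mathrm{Get}_j$ returns the integer in $[-\beta_j,\beta_j]$ nearest to $2\beta_j\,\mathrm{Measure}(\eta_j)$.
- $\mathrm{Store}_j(z)$ sets $a=\mathrm{rem}(z,\beta_j)$ and runs $\mathrm{Program}(a/(2\beta_j),\eta_j)$. It then sets $y'=\mathrm{Get}_j$ and $v'=\mathrm{Round}((z-y')/\beta_j)$. If $v'\ne0$, it calls $\mathrm{Add}_{j+1}(v')$.
- $\mathrm{Add}_j(v)$ calls $\mathrm{Store}_j(\mathrm{Get}_j+v)$.

A call to $\mathrm{Add}_{J+1}$ does nothing and is called an *overflow*.

The counter also has a digital remainder $a_0$ with $|a_0|<u_1$. It fits in $b$ bits, and it is always zero if $b<2$. The counter is used as follows.

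- To *reset*, set $a_0=0$ and call $\mathrm{Store}_J(0),\dots,\mathrm{Store}_1(0)$ in this order.
- To *input* an integer $v$, set $z=a_0+v$ and $a_0\leftarrow\mathrm{rem}(z,u_1)$. Pass $(z-a_0)/u_1$ to $\mathrm{Add}_1$ if it is nonzero.
- To *read out*, return $\hat X=a_0+\sum_{j\le J}u_j\mathrm{Get}_j$.

The carry is computed from the digit $y'$ that was read back, rather than the digit $a$ that was requested. The next read of that element has the same mean as $y'$. Any bias of the write therefore cancels, whatever the response functions are.

**Lemma 2 (Unbiased counter).** We have $J\le C(1+\ell(2r))$. From any initial state, reset the counter, input integers $v_1,\dots,v_B$, and read out $\hat X$. Let $V=\sum_t|v_t|$. There is a random variable $\tilde X$ with

$$\mathbb E\tilde X=\sum_tv_t,\qquad \operatorname{Var}\tilde X\le36(V+1),\qquad \mathbb P(\hat X\ne\tilde X)\le\frac{4(V+1)}{rB^2}.$$

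The expected number of operations is at most $C_{\rm hw}\,r(V+B)$.

Both lemmas are proved in Appendix B.

**Carry SGD.** One array holds the weights, starting at $W_0\in\mathcal W$. The other $(m-1)D$ elements form counters of $\bar J=\max\{1,J(K)\}$ elements each. We assume that $m\ge2$ and $(m-1)D\ge\bar J$. The second condition fails only if $\log\log K$ is of order $D$ or larger.

Split the coordinates into as few blocks as possible of size at most $\lfloor(m-1)D/\bar J\rfloor$. The number of blocks is

$$p\le1+\frac{4\bar J}{m}\le C\Big(1+\frac{\ell(2r)}m\Big). \tag{6}$$

Let $\alpha=1/(2L)$ and $h=\sigma/\sqrt D$.

> **One epoch of `Carry SGD` with batch size $B$**
>
> 1. Take a uniformly random block from the schedule. Reset one counter for each coordinate $d$ in it.
> 2. For $B$ rounds, obtain a gradient $g$ at the current weights and input $\mathrm{Round}(g_d/h)$ to counter $d$.
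> 3. For each $d$ in the block, read out $\hat X_d$. With $\eta=(rB)^{-1/2}$, obtain $y=\mathrm{Measure}(\eta)$ from weight $d$, and run $\mathrm{Program}\big(\Pi(y-\alpha h\hat X_d/B),\eta\big)$ on that weight.

**Theorem 2 (Strongly convex objectives).** Under Assumptions 1–3, `Carry SGD` with the batch sizes in Appendix C is an $(m,b,C_{\rm hw}r)$-algorithm. Its final weight array satisfies

$$\mathbb E\|\hat W-W^*\|^2\le\frac{Cp}{K}\Big(\frac{\sigma^2}{\mu^2}+\frac{\kappa^3D}{r}\Big)+\frac{C\kappa^2p^2D}{K^2}.$$

Without convexity, we measure stationarity by the gradient mapping $\mathcal G(W)=(W-\Pi(W-\alpha\nabla f(W)))/\alpha$. It equals $\nabla f(W)$ when the projection is inactive.

**Theorem 3 (Nonconvex objectives).** Suppose Assumptions 1–2 hold. Let $\Delta_f>0$ bound $f(W_0)-\min_{\mathcal W}f$, and let $\bar\sigma^2=\sigma^2+L^2D/r$. Run $N=\lfloor K/B\rfloor$ epochs with $B=\min\{K,\lceil\bar\sigma\sqrt{K/(pL\Delta_f)}\rceil\}$. This is an $(m,b,C_{\rm hw}r)$-algorithm, and the weights $W_n$ after $n$ epochs satisfy

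$$\frac1N\sum_{n=0}^{N-1}\mathbb E\|\mathcal G(W_n)\|^2\le C\Big(\sqrt{\frac{pL\Delta_f\bar\sigma^2}{K}}+\frac{pL\Delta_f+\bar\sigma^2}{K}\Big).$$

The proofs are in Appendix C.

> **Impact of the hardware.** Granularity, asymmetry and noise appear in neither error bound. They affect only the constant in the operation count.

**Corollary 1 (Minimax rate).** Fix the hardware parameters, $\mu=1$, $L\ge1$ and $\sigma^2/D\ge4$. Let $m\ge2$, $b\ge0$, $R\ge C_{\rm hw}$ and $D\ge C\ln\ln(16K)$. The minimax value of $\mathbb E\|\hat W-W^*\|^2$, over $(m,b,R)$-algorithms and problems satisfying Assumptions 1–3, is given by (3). The constants do not depend on $K,D,m,b,R$.

*Proof.* Use Theorem 1, and Theorem 2 with $r=R/C_{\rm hw}$. The numbers $\ln(2r)$, $\ln R$ and $\ln(\Lambda R)$ agree up to hardware-dependent factors. Hence the corresponding values of $\ell$ differ by bounded amounts. The last term in Theorem 2 is absorbed because $p\le CK$. ∎

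## 5 Extension of Carry SGD: Outer-product Gradients

So far the digital periphery handles individual coordinates of every gradient. For an $M\times M$ layer, an AIMC accelerator should use only $O(M)$ peripheral operations per sample, as its forward pass does. This section achieves that.

**Assumption 4 (Layer structure).** $D=M^2$ and $\nabla f(W;\xi)=xy^\top$, where $x,y\in[-1,1]^M$ are given to the algorithm. Moreover, $\|\nabla f(W)\|^2\le M$ on $[-1,1]^D$.

By Cauchy–Schwarz, the last condition holds whenever $\mathbb E[xx^\top]\preceq I$.

We now also allow an MVM on an array $X$. For $v\in\{\pm1\}^M$, it returns $X^\top v$ plus independent zero-mean noise of variance at most $\sigma_r^2M$ per output. It counts as $M$ operations.

As in PipeLayer [18], we store the factors of the gradients in arrays and multiply them in memory. Random signs, like the choppers of [9], remove the write offsets. Take two more arrays $X,Y$, and process each group of $M$ samples as follows.

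1. For sample $t$, round the entries of $x,y$ independently and without bias to signs $\hat x,\hat y$. Draw independent uniform signs $c_t,c'_t$. Program $X_{ti}$ to $c_t\hat x_i/2$ and $Y_{tj}$ to $c'_t\hat y_j/2$, with precision $\eta_0=1/100$.
2. For each column $j$, let $s_{tj}$ be the sign of $\mathrm{Measure}(\eta_0)$ on $Y_{tj}$. Average $\lceil1+\sigma_r^2\rceil$ MVMs of $X$ with $v=(c_tc'_ts_{tj})_t$, and multiply by $2/M$. Pass the result to `Carry SGD` as column $j$ of one gradient $g$.

**Theorem 4 (Linear peripheral cost).** Suppose Assumptions 1, 2 and 4 hold, and $M$ divides the number $K$ of samples. The method above uses $m+2$ arrays, $O(M)$ digital registers, and an average of at most $C_{\rm hw}rM$ expected operations per sample. With $p$ as in (6) for $b=0$, and $\tilde\sigma^2=D(1+L^2M/r)$, it achieves

$$\frac1N\sum_{n=0}^{N-1}\mathbb E\|\mathcal G(W_n)\|^2\le C\Big(\sqrt{\frac{pL\Delta_f\tilde\sigma^2}{K}}+\frac{pML\Delta_f+\tilde\sigma^2}{K}\Big).$$

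The proof is in Appendix D. For example, take $f(W;\xi)=\sqrt M\,\psi(W^\top x/\sqrt M;\xi)$ with $\psi$ 1-smooth, $\|\nabla\psi\|_\infty\le1$ and $\mathbb E[xx^\top]\preceq I$. Then $L\le M^{-1/2}$, so $\tilde\sigma^2\le2D$ already for $r=1$. This is of the order of the worst-case second moment of $xy^\top$.

## 6 Conclusions and Limitations

In model (1), a fixed pulse size does not force an error floor. With constant $b$ and $R$, it costs a factor of order $1+(\log\log K)/m$ on well-conditioned strongly convex problems, and no algorithm does better.

The results have the following limitations.

- The upper bounds use closed-loop writes and a continuous conductance that is stable between pulses. Drift, read disturbance, converter quantization and strictly finite-state devices are not covered.
- Noise in the forward and backward passes is assumed to satisfy Assumption 2.
- Our $C_{\rm hw}$ is polynomial in $1/\delta$ and $\sigma_r$, but it grows exponentially as $\sigma_c$ or $q_{\min}$ decreases. We report no simulations and do not claim practical constants.
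- We do not show that the factor $p$ is necessary in Theorem 3, and we give no upper bound for $m=1$.

---

# Appendix

## A Proof of Theorem 1: Lower Bound

Entropies are in nats, and $Q=\Lambda R$.

### A.1 Lemma 3: Elements store time stamps

**Lemma 3.** Any $(m,b,R)$-algorithm on (4) can be realized with a random object $\omega$, independent of $\theta$ and the samples, and random integers $n_{i,k}\ge0$, such that the following hold.

(a) $n_{i,k}>0$ exactly when element $i$ is pulsed in round $k$, and $\mathbb E\sum_{i,k}n_{i,k}\le QDK$.

(b) Let $S_k$ list the digital memory after round $k$ and, for each element $i$ pulsed so far, the last round $\tau$ in which it was pulsed together with $n_{i,\tau}$. Given $\omega$, the state $S_0$ is constant, $S_k$ is a function of $(S_{k-1},\xi_k)$, and $\hat W$ is a function of $S_K$.

*Proof.* Let $\nu$ be the equal mixture of the point mass at $-1$, the point mass at $1$, and the uniform law on $[-1,1]$. After a pulse from any state, the law $P$ of the element has Lebesgue density at most $(\sqrt{2\pi}\sigma_c\delta)^{-1}$ on $(-1,1)$. Hence $dP/d\nu\le\Lambda$.

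For each $(i,k)$, draw an i.i.d. sequence $(U_{i,k,n},U'_{i,k,n})_{n\ge1}$ from $\nu\otimes\mathrm{Unif}[0,1]$. Realize a pulse on element $i$ in round $k$ by scanning the unused pairs until $U'\le\Lambda^{-1}(dP/d\nu)(U)$. The new state is that $U$.

This is rejection sampling. The new state has law $P$, the pulse consumes $\Lambda$ pairs in conditional expectation, and the unused pairs remain i.i.d. Let $n_{i,k}$ be the number of pairs consumed. This gives (a).

Let $\omega$ contain these sequences, the initial contents, the schedule, and each round's coins and read noises. An element last pulsed in round $\tau$ is in state $U_{i,\tau,n_{i,\tau}}$. So $(S_k,\omega)$ determines all element states exactly, which gives (b). ∎

### A.2 Lemma 4: Learning needs entropy at every time scale

Let $(Z_t)_{t\in\mathbb Z}$ be i.i.d. $\mathcal N(0,I_D)$. Let $S_0$ be constant. For $1\le t\le K$, let $S_t$ be a discrete function of $(S_{t-1},Z_t)$ with finite entropy. Put $S_t=S_0$ for $t<0$ and $S_t=S_K$ for $t>K$. Define

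$$Z_{s,t}=\sum_{s<k\le t}Z_k,\qquad \mathcal I(s,t)=\mathbb E\big\|\mathbb E[Z_{s,t}\mid S_s,S_t]\big\|^2,\qquad H_j=\sum_{t\in\mathbb Z}H(S_t\mid S_{t-4^j}).$$

The quantity $\mathcal I(0,K)\le DK$ is the trace of the Fisher information in $S_K$ about the mean of the samples.

**Lemma 4.** We have $\mathcal I(0,K)\le2H_0$, and $(j+1)\,\mathcal I(0,K)\le8H_j$ for every $j\ge0$.

*Proof.* **Step 1: Subadditivity.** Let $t_0\le t_1\le t_2$, and let $\mathcal F$ be generated by $S_{t_0},S_{t_1},S_{t_2}$. The Markov property gives

$$\mathbb E[Z_{t_0,t_1}\mid\mathcal F]=\mathbb E[Z_{t_0,t_1}\mid S_{t_0},S_{t_1}],\qquad \mathbb E[Z_{t_1,t_2}\mid\mathcal F]=\mathbb E[Z_{t_1,t_2}\mid S_{t_1},S_{t_2}]. \tag{7}$$

These two vectors are orthogonal in $L^2$, because $Z_{t_1,t_2}$ is independent of $(S_{t_0},S_{t_1})$. Jensen's inequality then gives $\mathcal I(t_0,t_2)\le\mathcal I(t_0,t_1)+\mathcal I(t_1,t_2)$.

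Note that $\mathcal I(s,t)=\mathcal I(0,K)$ when $s\le0$ and $t\ge K$. Tile the integers by intervals of length $4^j$, apply subadditivity, and average over the $4^j$ offsets. This yields

$$\mathcal I(0,K)\le A_j:=4^{-j}\sum_t\mathcal I(t-4^j,t). \tag{8}$$

**Step 2: Consecutive scales.** A law with mean $a$ has relative entropy at least $\|a\|^2/(2v)$ with respect to $\mathcal N(0,vI)$. This is the Donsker–Varadhan inequality for a linear function. Since $Z_{t_0,t_1}$ is independent of $S_{t_0}$, it follows that

$$\begin{aligned}\mathbb E\|\mathbb E[Z_{t_0,t_1}\mid S_{t_0},S_{t_2}]\|^2&\le2(t_1-t_0)\,I(Z_{t_0+1},\dots,Z_{t_1};S_{t_2}\mid S_{t_0})\\&=2(t_1-t_0)\big[H(S_{t_2}\mid S_{t_0})-H(S_{t_2}\mid S_{t_1})\big].\end{aligned} \tag{9}$$

Taking $t_1=t_2=t_0+1$ gives $A_0\le2H_0$, which proves the first claim.

By (7) and Jensen's inequality, $\mathbb E\|\mathbb E[Z_{t_1,t_2}\mid S_{t_0},S_{t_2}]\|^2\le\mathcal I(t_1,t_2)$. Together with (9), this gives

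$$\mathcal I(t_0,t_2)\le4(t_2-t_0)\big[H(S_{t_2}\mid S_{t_0})-H(S_{t_2}\mid S_{t_1})\big]+2\,\mathcal I(t_1,t_2).$$

Set $t_0=t_2-4^j$ and $t_1=t_2-4^{j-1}$, and sum over $t_2$. We get

$$A_j\le4(H_j-H_{j-1})+\tfrac12A_{j-1}.$$

Summing over scales gives $\sum_{i=0}^jA_i\le8H_j$. Now apply (8). ∎

### A.3 Main proof

Draw $\theta$ from the density $\lambda(\theta)=\prod_d2\cos^2(\pi\theta_d)$ on $\mathcal W$. For fixed $(\theta,\omega)$, apply Lemma 4 to the states of Lemma 3, with $Z_k=\xi_k-\theta$. The entropies are almost surely finite by Lemma 3(a). Let $\bar{\mathcal I}$ and $\bar H_j$ be the averages of $\mathcal I(0,K)$ and $H_j$ over $(\theta,\omega)$.

**Step 1: From information to error.** We use the van Trees argument [19]. Projecting the output only lowers its error, so assume $\hat W\in\mathcal W$. For fixed $\omega$, the output is a function of the samples alone. Integration by parts in $\theta$ therefore gives

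$$\mathbb E\langle\hat W-\theta,\ Z_{0,K}+\nabla\ln\lambda(\theta)\rangle=D.$$

Here $Z_{0,K}$ may be replaced by its conditional mean given $(\theta,\omega,S_K)$. That vector has second moment $\bar{\mathcal I}$ and is orthogonal to $\nabla\ln\lambda(\theta)$, whose second moment is $4\pi^2D$. By Cauchy–Schwarz,

$$\mathbb E\|\hat W-\theta\|^2\ge\frac{D^2}{\bar{\mathcal I}+40D}. \tag{10}$$

**Step 2: Entropy of the time stamps.** Let $4^j\le K$, so that only $1\le t\le2K$ contribute to $H_j$. If element $i$ was last pulsed in round $\tau\le t$, define its age $a=t-\tau+1$ and its index $n=n_{i,\tau}$. If it was never pulsed, put $a=\infty$.

Given $S_{t-4^j}$, the state $S_t$ is specified by the digital memory and one symbol per element. The symbol is "unchanged" if $a>4^j$, and $(a,n)$ otherwise. Assign probability $1/2$ to "unchanged", and probability $1/(2a(a+1)n(n+1))\ge1/(8a^2n^2)$ to $(a,n)$. Gibbs' inequality gives

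$$\bar H_j\le2KbD+\mathbb E\sum_{t\le2K}\sum_i\big[3+2\cdot\mathbf 1\{a\le4^j\}\ln(an)\big].$$

We use $\ln n\le\ln(Qa^2)+n/(Qa^2)$. Each pair $(i,\tau)$ occurs at most once with each age, so

$$\mathbb E\sum_{t,i}\frac n{a^2}\le2\,\mathbb E\sum_{i,\tau}n_{i,\tau}\le2QDK.$$

Let $j_0=\lceil b+\ln Q\rceil$. Since $\ln Q\ge1$, we have $b+m(3+2\ln Q)+2\le7mj_0$. Therefore

$$\bar H_j\le14\,mDK\,j_0+6\,\mathbb E\sum_{t\le2K}\sum_i\mathbf 1\{a\le4^j\}\ln a. \tag{11}$$

**Step 3: Summing over doubly exponential scales.** Let $\mathcal J=\{j_0,2j_0,4j_0,\dots\}\cap[1,\log_4K]$. Summing geometric series gives, for every finite $a\ge1$,

$$\sum_{j\in\mathcal J}\frac1j\le\frac2{j_0},\qquad \sum_{j\in\mathcal J}\frac{\mathbf 1\{a\le4^j\}\ln a}{j}\le2\ln4.$$

By Lemma 4 and (11),

$$|\mathcal J|\,\bar{\mathcal I}\le8\sum_{j\in\mathcal J}\frac{\bar H_j}j\le8(28+24\ln4)\,mDK\le500\,mDK.$$

Write $x=\ln K/(b+\ln Q)$ and $\ell=\ell(Q)=\ln(1+x)$.

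- If $x\ge9$, then $j_0^{-1}\log_4K\ge x/3\ge\sqrt x$. So $|\mathcal J|\ge\frac12\log_2x\ge\ell/2$.
- If $x<9$, then $\ell<3$, and we use $\bar{\mathcal I}\le DK$.

In both cases $\ell\,\bar{\mathcal I}\le1000\,mDK$, and hence $(1+\ell/m)\bar{\mathcal I}\le1001DK$. Also $1+\ell/m\le1+\ln K\le K$. Substituting these two bounds into (10) proves Theorem 1. ∎

**Proof of Proposition 1.** A nonnegative integer variable with mean $x$ has entropy at most that of the geometric law, which is at most $x\ln(e+e/x)$. This function is concave and increasing. Given $S_{t-1}$, the state $S_t$ is determined by the digital memory and $(n_{i,t})_i$. By Lemma 3(a) and Jensen's inequality,

$$\bar H_0\le DK\big(b+Q\ln(e+em/Q)\big).$$

Now use $\bar{\mathcal I}\le2\bar H_0$ in (10). ∎

## B Useful Lemmas and Proofs

### B.1 Proof of Lemma 1: Write and verify

$\mathrm{Measure}(\eta)$ averages $\lceil2(1+\sigma_r^2)\eta^{-2}\rceil$ reads, and its guarantee is the Gaussian tail bound. We now construct $\mathrm{Program}$. In this proof, $c$ and $C'$ are positive hardware constants, and all bounds are uniform in the starting state.

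**Step 1: Proposing a state.** Let $n=\lceil\delta^{-2}\rceil$, and draw $\tau$ uniformly from $\{1,\dots,n\}$. Repeat the following $\tau$ times: average $\lceil(1+\sigma_r^2)\delta^{-2}\rceil$ reads, then pulse up if the average is below $x$ and down otherwise.

Let $d_i$ be the distance to $x$ after $i$ repetitions. By Markov's inequality, the next pulse has the wrong direction with probability at most $\delta/d_i$. A pulse in the right direction has response at least $q_{\min}$, and clipping cannot increase the distance. Hence

$$\mathbb E[d_{i+1}^2\mid\text{past}]\le d_i^2-2\delta q_{\min}d_i+\delta^2(4q_{\max}+q_{\max}^2+\sigma_c^2).$$

Summing over $i<n$ gives $\mathbb Ed_{\tau-1}\le A\delta$, where $A=(4+4q_{\max}+q_{\max}^2+\sigma_c^2)/(2q_{\min})$.

So with probability at least $1/2$, the last pulse starts within $2A\delta$ of $x$. In that case its Gaussian density is at least $c/\delta$ on $(x-\delta/2,x+\delta/2)$. The proposed state $w$ therefore satisfies

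$$\mathbb P(|w-x|\le\rho)\ge c\rho\quad\text{for }0<\rho\le1,\qquad\text{and $w$ has density at most $C'$ on }(-1,1). \tag{12}$$

The remaining mass is at $\pm1$, at distance at least $1/2$ from $x$.

**Step 2: Staged verification.** Fix $\rho\in(0,1]$, and let $i_0\ge0$ be the least integer with $8^{i_0}\ge\rho^{-2}$. An *attempt* makes a proposal and then runs tests $i=i_0,\dots,0$, stopping at the first failure.

Test $i$ averages $\lceil4(1+\sigma_r^2)8^{-i}\rho^{-2}\rceil$ fresh reads, so its noise has variance at most $8^i\rho^2/4$. It passes if the average is within $2\cdot4^i\rho$ of $x$. Attempts are repeated until one passes every test.

If $|w-x|\le\rho$, Chebyshev's inequality shows that test $i$ fails with probability at most $2^{-i}/4$. These probabilities sum to at most $1/2$. By (12), each attempt succeeds with probability at least $c\rho/2$. The expected number of attempts is thus at most $C'/\rho$.

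**Step 3: Cost.** A proposal would pass test $i$ with probability at most $C'4^i\rho$. For the continuous part of its law, this follows from the density bound in (12). For the atoms, it is trivial if $4^i\rho\ge1/8$. Otherwise an atom passes only if the noise has magnitude at least $1/4$, which has probability at most $2\cdot8^{i/2}\rho$.

Test $i<i_0$ is run only if test $i+1$ passes. So one attempt has expected cost at most

$$C'+C'\sum_{i\ge0}4^{i+1}\rho\cdot8^{-i}\rho^{-2}\le C'/\rho.$$

The expected total cost is at most $C'\rho^{-2}$.

**Step 4: Accuracy.** Let $t\ge4$. A state at distance $y\ge t\rho$ passes test $0$ only if the noise has magnitude at least $y/2$. This has probability at most

$$2e^{-y^2/(2\rho^2)}\le2e^{-t^2/4}e^{-y^2/(4\rho^2)}.$$

Integrate against the law of the proposal, using (12) and $y\ge1/2$ at the atoms. One attempt accepts such a state with probability at most $C'\rho e^{-t^2/4}$.

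Summing over attempts gives $\mathbb P(|\varepsilon|\ge t\rho)\le C_1e^{-t^2/4}$ for a hardware constant $C_1$. Taking $C_1\ge e^4$ makes this valid for all $t\ge0$. A probability does not decrease when raised to the power $1/\log_2C_1$, so it is also at most $2e^{-t^2/(4\log_2C_1)}$. Choose $\rho=\eta/(2\sqrt{\log_2C_1})$. ∎

### B.2 Proof of Lemma 2: Unbiased counter

**Step 1: Number of digits.** By (5), $\ln(2ru_{j+1})\ge\frac98\ln(2ru_j)$. If $J\ge1$, then $u_J<rB^2$, and so

$$(9/8)^{J-1}\le2+\frac{2\ln K}{\ln(2ru_1)}.$$

Since $3\ln(2ru_1)\ge\ln(2r)+b\ln2$, the bound on $J$ follows.

**Step 2: Read errors.** After each write to digit $j$, exactly two calls to $\mathrm{Get}_j$ see the resulting state. The first returns $y'$ inside $\mathrm{Store}_j$. The second, whose value we call $y''$, belongs to the next $\mathrm{Add}_j$ or to the final readout.

Either value differs from the requested digit $a$ only if the programming error or the measurement error is at least $1/(8\beta_j)$. By Lemma 1 and (5), conditionally on the history before the write,

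$$\mathbb P(y'\ne a)\le u_{j+1}^{-3},\qquad \mathbb P(y''\ne a)\le u_{j+1}^{-3}. \tag{13}$$

Also $|y'-a|$ and $|y''-a|$ are always at most $2\beta_j$.

**Step 3: Size of the carries.** Let $V_j$ be the expected sum of $|v|$ over all calls $\mathrm{Add}_j(v)$. The arguments are nonzero integers, so $\mathrm{Store}_j$ is called at most $V_j+1$ times in expectation.

A truncated remainder satisfies $|z-a|=|z|-|a|$. Telescoping this identity for the digital remainder gives $u_1V_1\le V$.

For digit $j$, number the calls to $\mathrm{Store}_j$ by $i=0,\dots,n$. Then $z_0=0$ and $z_i=y''_{i-1}+v_i$, where $v_i$ now denotes the incoming carry and $v_0=0$. Random rounding preserves the expected absolute value, so $\beta_jV_{j+1}=\mathbb E\sum_i|z_i-y'_i|$. For $i\ge1$,

$$|z_i-y'_i|\le|a_{i-1}|-|a_i|+|v_i|+|y''_{i-1}-a_{i-1}|+|y'_i-a_i|.$$

For $i=0$, we have $a_0=0$ and $|z_0-y_0'|=|y_0'-a_0|$. Sum over $i$, apply (13), and multiply by $u_j$:

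$$u_{j+1}V_{j+1}\le u_jV_j+4u_{j+1}^{-2}(V_j+1).$$

Since $u_{j+1}\ge2^j$ and $\prod_{j\ge1}(1+4^{1-j})<4$, we obtain

$$u_jV_j+1\le4(V+1)\qquad\text{for all } j\le J+1. \tag{14}$$

Let $O$ be the sum of the arguments of $\mathrm{Add}_{J+1}$, and define $\tilde X=\hat X+u_{J+1}O$. Then

$$\mathbb P(\hat X\ne\tilde X)\le V_{J+1}\le\frac{4(V+1)}{rB^2}.$$

**Step 4: Mean and variance.** Let $\varepsilon_i=\beta_jv'_i-(z_i-y'_i)$ be the rounding error in call $i$. Summing over the calls to digit $j$ gives

$$y''_n+\beta_j\sum_iv'_i=\sum_iv_i+\sum_i(y''_i-y'_i+\varepsilon_i).$$

Multiply by $u_j$ and sum over the digits. The carries cancel, leaving

$$\tilde X-(\text{sum of the inputs})=\sum_{j=1}^Ju_j\sum_i(y''_i-y'_i+\varepsilon_i). \tag{15}$$

Let $c_i$ be the mean of $\mathrm{Get}_j$ given the element state after write $i$. This state is the same for $y'_i$ and $y''_i$. Ordered by time, the terms $-(y'_i-c_i)$, $\varepsilon_i$ and $y''_i-c_i$ are martingale differences for the filtration that includes the element states. They are bounded, and so is their number. Hence (15) has mean zero, and its variance is the expected sum of their squares, weighted by $u_j^2$.

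The conditional variance of a read is at most its mean squared distance from $a_i$. Moreover $|\varepsilon_i|\le\beta_j$, and $\varepsilon_i=0$ if $y'_i=a_i$, because $\beta_j$ divides $z_i-a_i$. By (13) and (14),

$$\operatorname{Var}\tilde X\le\sum_ju_j^2\,(4+4+1)\beta_j^2\,u_{j+1}^{-3}(V_j+1)\le36(V+1)\sum_{j\ge1}2^{-j}=36(V+1).$$

**Step 5: Cost.** Since $\beta_j\le3(ru_j)^{1/8}$, we have $\eta_j^{-2}\le C(ru_j)^{1/2}$. By Lemma 1 and (14), the expected cost is at most

$$C_{\rm hw}\sum_{j\le J}\Big(\frac{4(V+1)}{u_j}+1\Big)(ru_j)^{1/2}\le C_{\rm hw}\big(\sqrt r\,(V+1)+rB\big)\le C_{\rm hw}\,r(V+B).$$

Here we used that $u_j$ at least doubles with $j$, and that $ru_J<r^2B^2$. ∎

### B.3 Lemma 5: One epoch

Condition on the history before an epoch, and let $W$ be the weights. Let $W^+$ be the result of running the epoch on every block, each with its own copy of the counters. The true next iterate $W'$ equals $W^+$ on the chosen block and $W$ elsewhere. So for any vector $U$ determined by the history,

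$$\mathbb E\|W'-U\|^2=\Big(1-\frac1p\Big)\|W-U\|^2+\frac1p\,\mathbb E\|W^+-U\|^2. \tag{16}$$

**Lemma 5.** Suppose the vectors $g_1,\dots,g_B$ received in the epoch are independent of the counters' noise and satisfy $\mathbb E\|g_t\|^2\le\sigma^2$. Let $\bar g$ be their average. Then $W^+=\Pi(W-\alpha(\bar g+\chi))+\mathcal E$, where

$$\mathbb E[\chi\mid g_1,\dots,g_B]=0,\qquad \mathbb E\|\chi\|^2\le\frac{73\sigma^2}B,\qquad \mathbb E\|\mathcal E\|^2\le\frac{36D}{rB}.$$

The epoch uses at most $C_{\rm hw}rDB$ operations in expectation.

*Proof.* Let $V^{(d)}$ be the total absolute input to counter $d$. Then

$$\sum_d\mathbb EV^{(d)}=\sum_t\mathbb E\|g_t\|_1/h\le DB.$$

The cost bound follows from Lemmas 1 and 2.

Define $\chi_d=h\tilde X_d/B-\bar g_d$. The input rounding and $\tilde X_d$ are both unbiased, so $\chi$ has conditional mean zero. By Lemma 2,

$$\mathbb E\|\chi\|^2\le\frac{h^2}{B^2}\Big(\frac{DB}4+36\cdot2DB\Big)\le\frac{73\sigma^2}B.$$

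The map $\Pi$ is nonexpansive, and its range has length one in each coordinate. Hence $|\mathcal E_d|$ is at most the sum of the absolute measurement error, the absolute programming error, and $\mathbf 1\{\hat X_d\ne\tilde X_d\}$. Lemmas 1 and 2 give $\mathbb E\|\mathcal E\|^2\le3(2+2+8)D/(rB)$. ∎

## C Proofs of Theorems 2 and 3: Convergence of Carry SGD

In both theorems the batch sizes sum to at most $K$. The operation count therefore follows from Lemma 5.

### C.1 Strongly convex objectives

Let $\epsilon=\alpha\mu=1/(2\kappa)$. The map $W\mapsto W-\alpha\nabla f(W)$ is $(1-\epsilon)$-Lipschitz, and $W^*=\Pi(W^*-\alpha\nabla f(W^*))$. The vector $\bar g+\chi$ is unbiased for $\nabla f(W)$, with variance at most $74\sigma^2/B$. Hence

$$\mathbb E\|\Pi(W-\alpha(\bar g+\chi))-W^*\|^2\le(1-\epsilon)^2\|W-W^*\|^2+\frac{74\alpha^2\sigma^2}B.$$

Apply $\|U+\mathcal E\|^2\le\|U\|^2/(1-\epsilon)+\|\mathcal E\|^2/\epsilon$, and then (16). This gives

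$$\mathbb E\|W'-W^*\|^2\le\Big(1-\frac1{2\kappa p}\Big)\|W-W^*\|^2+\frac v{pB},\qquad v:=\frac{37\sigma^2}{L^2}+\frac{72\kappa D}r.$$

Run stages $s=0,\dots,S-1$, where stage $s$ has $n_0=\lceil4\kappa p\rceil$ epochs of batch size $2^s$. Take the largest $S\ge0$ with $n_0(2^S-1)\le K$. Then $2^{-S}\le2n_0/K\le10\kappa p/K$.

Stage $s$ multiplies the mean squared error by at most $e^{-2}<1/4$ and adds at most $2\kappa v2^{-s}$. Since $\|W_0-W^*\|^2\le D$,

$$\mathbb E\|\hat W-W^*\|^2\le4^{-S}D+8\kappa v\,2^{-S}\le\frac{100\kappa^2p^2D}{K^2}+\frac{80\kappa^2pv}K.$$

This proves Theorem 2. ∎

### C.2 Nonconvex objectives

For use in Appendix D, we prove the bound under a weaker condition than unbiasedness:

$$\bar g=\gamma\odot\nabla f(W)+\chi',\qquad \|\gamma-\mathbf 1\|_\infty\le\tfrac1{30},\qquad \mathbb E\|\chi'\|^2\le\sigma^2/B. \tag{17}$$

Here $\odot$ is the entrywise product, and $\gamma$ may be random. In Theorem 3, $\gamma=\mathbf 1$.

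**Step 1: Lyapunov function.** Following [20], we use the Moreau envelope

$$\phi(W)=\min_{U\in\mathcal W}\big\{f(U)+L\|U-W\|^2\big\}.$$

Its minimizer $U$ is unique and satisfies $U=\Pi(W-\alpha\nabla f(U))$. Let $T=\Pi(W-\alpha\nabla f(W))$. Smoothness gives

$$\|T-U\|\le\tfrac12\|W-U\|,\qquad \|W-T\|\le\tfrac32\|W-U\|,\qquad \|\mathcal G(W)\|\le3L\|W-U\|. \tag{18}$$

**Step 2: Effect of $\gamma$.** For scalars $w,s$ and $|\gamma-1|\le1/30$, we claim that

$$|\Pi(w-\gamma s)-\Pi(w-s)|\le\tfrac1{15}|w-\Pi(w-s)|. \tag{19}$$

The left side is at most $|s|/30$. If it is nonzero, then $\Pi(w-s)$ lies between $w-s$ and $w-\gamma s$. In that case $|w-\Pi(w-s)|\ge\frac{29}{30}|s|$, which proves the claim.

**Step 3: Descent.** By Lemma 5, (18) and (19),

$$\|W^+-U\|\le\tfrac35\|W-U\|+\alpha\|\chi+\chi'\|+\|\mathcal E\|.$$

Squaring and taking expectations gives

$$\mathbb E\|W^+-U\|^2\le\tfrac34\|W-U\|^2+\frac{C\bar\sigma^2}{L^2B}.$$

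Since $\phi(W')\le f(U)+L\|W'-U\|^2$, equation (16) yields

$$\mathbb E\phi(W')\le\phi(W)-\frac L{4p}\|W-U\|^2+\frac{C\bar\sigma^2}{pLB}.$$

Sum over the epochs. Using (18), $\phi(W_0)\le f(W_0)$ and $\phi\ge\min_{\mathcal W}f$, we get

$$\frac1N\sum_{n<N}\mathbb E\|\mathcal G(W_n)\|^2\le\frac{36pL\Delta_f}N+\frac{C\bar\sigma^2}B.$$

Substituting $N\ge K/(2B)$ and the stated $B$ proves Theorem 3. ∎

## D Proof of Theorem 4: Outer-product Gradients

Condition on the history before a group. Each element of $X$ and $Y$ is programmed once in the group, so its starting state is fixed.

Every function of a sign is affine. Given the requested sign $s$, we can therefore write

$$\mathbb E[2X_{ti}\mid s]=a+\gamma_1s,\qquad \mathbb E[s_{tj}\mid s]=a'+\gamma_2s.$$

The coefficients depend on the element and its starting state. Lemma 1 gives

$$|\gamma_1-1|\le2\sqrt2\,\eta_0,\qquad 0\le1-\gamma_2\le8e^{-1/(16\eta_0^2)}.$$

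Hence $|\gamma_1\gamma_2-1|\le1/30$.

The two elements are independent given their requested signs. Averaging over $c_t$ and $c'_t$ removes the offsets:

$$\mathbb E[2X_{ti}\,c_tc'_t\,s_{tj}]=\mathbb E\big[(ac_t+\gamma_1\hat x_i)(a'c'_t+\gamma_2\hat y_j)\big]=\gamma_1\gamma_2\,[\nabla f(W)]_{ij}.$$

For fixed $(i,j)$, the $M$ terms $2X_{ti}c_tc_t's_{tj}$ are independent and bounded by $2$. The entry $g_{ij}$ is their average plus MVM noise of variance at most $4/M$. So $\operatorname{Var}g_{ij}\le8/M$.

It follows that $\mathbb Eg=\gamma\odot\nabla f(W)$ with $\|\gamma-\mathbf 1\|_\infty\le1/30$. By Assumption 4,

$$\mathbb E\|g-\mathbb Eg\|^2\le8M,\qquad \mathbb E\|g\|^2\le10M.$$

Across the $B$ groups of an epoch, the deviations of $g$ from its conditional mean are martingale differences. The vectors $g$ also do not depend on the counters' noise. Thus Lemma 5 and (17) hold with $\sigma^2=10M$.

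Apply Appendix C.2 with this $\sigma^2$ and with $K/M$ gradients. Since $M(10M+L^2D/r)\le10\tilde\sigma^2$, we obtain the stated bound.

A group uses at most $C_{\rm hw}M^2$ expected operations on $X$ and $Y$. By Lemma 5, `Carry SGD` uses an average of at most $C_{\rm hw}rM^2$ per group. Dividing by $M$ gives the cost per sample. The digital registers hold only the $2M$ signs, a constant number of vectors of length $M$, and the working variables of the routines. ∎
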